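# Online Testing of the Proportional Hazards Assumption with Any Number of Data Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Cox model is fitted to a stream of survival data, its proportional hazards (PH) assumption has to be checked from stored summaries. Xue, Wang, Yan and Schifano proposed an online statistic for this purpose. They obtained a chi-squared limit for $K=O(n^\gamma)$ blocks of size $n\to\infty$, where $\gamma<1/3$. We find the limit of their statistic under every polynomial growth rate of $K$. The chi-squared approximation extends to $K=o(n)$, and in general no further: beyond this threshold a true model can be rejected with probability tending to one. We then construct a statistic with the same order of storage that needs no restriction on the number of blocks. Its null distribution is within $N^{-1/2}$ of chi-squared, up to a logarithmic factor, uniformly over all divisions of $N$ subjects into blocks of at least two. For identically distributed subjects, it is asymptotically equivalent to the pooled-data statistic whenever the average block size diverges, however slowly. An explicit boundary controls its asymptotic type I error over all updates simultaneously.

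## 1 Introduction

Registries and electronic records release survival data in installments. The number of installments grows for as long as the source operates, while their sizes are fixed by the reporting schedule. A method for such data should therefore remain valid when blocks are numerous and small.

The usual check of the PH assumption in the model of Cox (1972) is the test of Grambsch and Therneau (1994). Xue et al. (2020) gave an online version, built on the aggregated estimating equations of Lin and Xi (2011) and the cumulatively updated estimating equation (CUEE) estimator of Schifano et al. (2016). Their theorem requires $n\to\infty$ and $K=O(n^\gamma)$ with $\gamma<\min(1-2\alpha,4\alpha-1)$ for a regularity exponent $\alpha$. This minimum is at most $1/3$, so each block must hold more than about $N^{3/4}$ of the $N$ subjects. Their statistic also replaces the risk-set covariance by its time average, an approximation known to be unreliable in some models (Winnett and Sasieni, 2001).

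Restrictions on the number of blocks have since been relaxed for losses that are sums over subjects (Luo and Song, 2020; Gao et al., 2026; see also Ham et al., 2026). The partial likelihood is not such a sum. For the Cox model, Wu et al. (2021) developed online estimation with a piecewise constant baseline hazard, and Tarkhan and Simon (2024) and Zeng et al. (2024) studied estimation from mini-batches of fixed size. These papers concern estimation, and we know of no extension of the range $\gamma<1/3$ for the online PH test.

This article improves the theorem of Xue et al. in three ways.

1. For their own statistic, the sharp condition is $K=o(n)$. We obtain the limit below, at and above this threshold, without assuming a constant risk-set covariance (Theorem 1).
2. For a modified statistic, no condition on $K$ is needed and the blocks need not grow. A finite-sample error bound replaces the limit statement (Theorem 2).
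3. The modified test can be inspected after every block (Theorem 3). Xue et al. left this multiple testing problem open.

Section 2 fixes notation and conditions. Section 3 defines the online statistics and states the theorems. Section 4 works out their consequences for size and power, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 The Cox Model

### 2.1 Notation and Conditions

Subject $i$ has follow-up time $\mathsf T_i\le\tau$, event indicator $\delta_i$ and a predictable covariate process $X_i(t)\in\mathbb R^p$. Put $Y_i(t)=1(\mathsf T_i\ge t)$ and $\mathsf N_i(t)=\delta_i1(\mathsf T_i\le t)$. The intensity of $\mathsf N_i$ is
$$Y_i(t)\lambda_0(t)\exp[X_i(t)^\top\{\beta_0+G(t)\theta\}],\tag{1}$$
where $G(t)$ is a given deterministic diagonal matrix. The PH hypothesis is $\theta=0$, and it is in force except in Proposition 1. Write
$$Z_i=\begin{pmatrix}X_i\\GX_i\end{pmatrix},\qquad w_i=Y_ie^{X_i^\top\beta_0},\qquad d\Lambda_0=\lambda_0\,dt,\qquad dM_i=d\mathsf N_i-w_i\,d\Lambda_0 .$$
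We use $|\cdot|$ for the Euclidean norm of an array, $x_{1:k}$ for $x_1+\dots+x_k$, and $\beta^\circ$ for $(\beta^\top,0^\top)^\top\in\mathbb R^{2p}$.

Block $k$ has a nonrandom number $n_k\ge2$ of subjects, and $N_k=n_{1:k}$. Let $pl_k(\beta)$ be its log partial likelihood. Let $\bar Z(\beta,t)$ and $V(\beta,t)$ be the mean and covariance of the $Z_i(t)$ in the block, with weights proportional to $Y_ie^{X_i^\top\beta}$. Both are zero if nobody is at risk. The block score and information are
$$\Psi_k(\beta)=\sum_i\int(Z_i-\bar Z)\,d\mathsf N_i=\begin{pmatrix}U_k(\beta)\\W_k(\beta)\end{pmatrix},\qquad
J_k(\beta)=\sum_i\int V\,d\mathsf N_i=\begin{pmatrix}I_k(\beta)&B_k(\beta)^\top\\B_k(\beta)&A_k(\beta)\end{pmatrix}.$$
Thus $U_k$ is the sum of the Schoenfeld residuals and $W_k$ is their $G$-weighted sum. Their derivatives in $\beta$ are $-I_k$ and $-B_k$. An omitted argument means $\beta=\beta_0$.

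For the population versions, let $s(t)=Ew(t)$. Let $E_t$ denote expectation weighted by $w(t)/s(t)$, and let $e(t)$ and $v(t)$ be the mean and covariance of $Z(t)$ under $E_t$ (zero if $s(t)=0$). Their $X$-parts are $e_X$ and $v_X$. The measure $d\mu=s\,d\Lambda_0$ has total mass $q=P(\delta=1)$, and
$$\mathcal J=\int v\,d\mu=\begin{pmatrix}I&B^\top\\B&A\end{pmatrix}.$$

We assume the following for a constant $C_0$.

- **C1.** Subjects are independent, are identically distributed within each block, and share the coefficient $\beta_0$. This lies in a known compact convex set $\mathcal B$.
- **C2.** In every block, $|X(t)|$, $|G(t)|$ and $\Lambda_0(\tau)$ are at most $C_0$.
- **C3.** In every block, the smallest eigenvalue of $\mathcal J$ is at least $1/C_0$.

The baseline hazard, covariate distribution and censoring may change between blocks. If they do not, we call the stream *homogeneous*.

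### 2.2 Test Statistic for the Pooled Data

For a positive definite $2p\times2p$ matrix $J$ with $p\times p$ blocks $J_{ab}$, define
$$L(J)=(-J_{21}J_{11}^{-1},\ \mathrm{Id}),\qquad S(J)=J_{22}-J_{21}J_{11}^{-1}J_{12},\qquad F(J)=S(J)^{-1/2}L(J).$$
Direct multiplication gives, for all $\beta$ and $a>0$,
$$L(J)J=(0,S(J)),\quad F(J)J\beta^\circ=0,\quad F(J)JF(J)^\top=\mathrm{Id},\quad F(aJ)=a^{-1/2}F(J).\tag{2}$$
Treat the first $N_K$ subjects as one block, with score $\Psi$, information $J$ and partial likelihood estimate $\hat\beta$. The Grambsch–Therneau statistic is $T^{\rm pool}_K=|F\{J(\hat\beta)\}\Psi(\hat\beta)|^2$. Throughout, a statistic is set to zero when it is undefined.

## 3 Online Tests

### 3.1 The Cumulative Statistic

Let $\hat\beta_k$ solve $U_k(\beta)=0$. The CUEE estimator $\tilde\beta_k$ is obtained through an intermediate estimator $\check\beta_k$:
$$\check\beta_k=\Big\{\sum_{j<k}I_j(\check\beta_j)+I_k(\hat\beta_k)\Big\}^{-1}\Big\{\sum_{j<k}I_j(\check\beta_j)\check\beta_j+I_k(\hat\beta_k)\hat\beta_k\Big\},$$
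$$\tilde\beta_k=\Big\{\sum_{j\le k}I_j(\check\beta_j)\Big\}^{-1}\sum_{j\le k}\big\{I_j(\check\beta_j)\check\beta_j+U_j(\check\beta_j)\big\}.$$
Let $G_{1k},\dots,G_{d_kk}$ be the values of $G$ at the $d_k$ event times of block $k$, and let $\bar G_k$ be their average. The statistic of Xue et al. (2020) is $T_K=Q_K^\top H_K^{-1}Q_K$, where
$$Q_K=\sum_{k\le K}\{W_k(\tilde\beta_k)-\bar G_kU_k(\tilde\beta_k)\},\qquad
H_K=\sum_{k\le K}\frac1{d_k}\sum_{\ell}(G_{\ell k}-\bar G_k)I_k(\tilde\beta_k)(G_{\ell k}-\bar G_k).$$

### 3.2 A Projected Version

The average $\bar G_k$ is correlated with $U_k$. Centering within each block therefore adds a bias of order one per block, while the standard deviation of $Q_K$ is of order $\sqrt{nK}$. To avoid this, we accumulate uncentered summaries and project only after summing. Given evaluation points $\beta_k^\dagger$, set
$$\mathbf J_K=\sum_{k\le K}J_k(\beta^\dagger_k),\qquad
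\mathbf s_K=\sum_{k\le K}\{\Psi_k(\beta^\dagger_k)+J_k(\beta^\dagger_k)(\beta^\dagger_k)^\circ\},\qquad
T_K^*=|F(\mathbf J_K)\mathbf s_K|^2 .$$
Storing a score together with its linear correction is the device of Schifano et al. (2016). Here it is applied to the extended parameter $(\beta,\theta)$.

### 3.3 Choice of the Evaluation Points

In a small block $\hat\beta_k$ may not exist. Moreover, the proof of Theorem 1 shows that $\check\beta_k$ permanently gives weight about $1/2$ to the first block. We use instead an implicit update of the kind studied by Toulis and Airoldi (2017). Fix any $\beta_0^\dagger\in\mathcal B$, put $N_0=0$, and let
$$\beta_k^\dagger=\arg\max_{\beta\in\mathcal B}\Big\{pl_k(\beta)-\frac{a_k}2|\beta-\beta_{k-1}^\dagger|^2\Big\},\qquad a_k=\frac{N_{k-1}+3}{\log(N_{k-1}+3)}.\tag{3}$$
The maximizer exists and is unique, even in a block with no events. Between updates one keeps only $N_K$, $\beta_K^\dagger$, $\mathbf s_K$ and $\mathbf J_K$, which is $O(p^2)$ numbers.

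### 3.4 Asymptotic Results

None of the three statistics changes when a constant diagonal matrix is added to $G$. For a homogeneous stream we therefore take $\int G\,d\mu=0$, and define
$$\bar A=\frac1q\int GIG\,d\mu,\qquad \Omega=BI^{-1}B^\top,\qquad b=\frac1qE\Big\{\delta\,G(\mathsf T)\int(X-e_X)\,dM\Big\},$$
$$D[z,z]=\int E_t\big[(X-e_X)\{z^\top(X-e_X)\}^2\big]d\mu,\qquad \varphi(z)=b+\tfrac12BI^{-1}D[z,z].$$
Here $D$ is the integrated third cumulant tensor of $X$. The matrix $\bar A$ is positive definite, since $z^\top\bar Az=0$ would force $Gz=0$ $\mu$-almost everywhere and hence $z^\top Az=0$. Write $\|z\|_*^2=z^\top\bar A^{-1}z$ and $h_K=\sum_{k\le K}1/k$.

**Theorem 1.** *Consider a homogeneous stream satisfying C1–C3, with $n_k=n\to\infty$ and $K=O(n^\gamma)$ for some $\gamma<\infty$. Let $\zeta\sim N\{0,(\pi^2/3-3)I^{-1}\}$. The following limits hold in distribution.*

*(a) If $K$ is fixed, then $T_K\to\|\mathcal Z_K\|_*^2$, where $\mathcal Z_K\sim N(0,A-h_K\Omega/K)$.*

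*(b) If $K\to\infty$ and $K/n\to\kappa\in[0,\infty)$, then $T_K\to\|\mathcal Z-\sqrt\kappa\,\varphi(\zeta)\|_*^2$, where $\mathcal Z\sim N(0,A)$ is independent of $\zeta$.*

*(c) If $K/n\to\infty$, then $(n/K)T_K\to\|\varphi(\zeta)\|_*^2$.*

**Corollary 1.** *In the setting of Theorem 1, $T_1$ and $T_2$ both converge to $\chi^2_p$ if and only if*
$$B=0\quad\text{and}\quad A=\bar A.\tag{4}$$
*Suppose (4) holds.*

- *If $K=o(n)$, then $\max_{k\le K}\sup_x|P(T_k\le x)-P(\chi_p^2\le x)|\to0$.*
- *If $K/n\to\kappa\in(0,\infty)$, then $T_K$ has a noncentral $\chi^2_p$ limit with noncentrality $\kappa\,b^\top A^{-1}b$.*
- *If $K/n\to\infty$ and $b\ne0$, then $T_K\to\infty$ in probability.*

Condition (4) holds when $v_X(t)$ is constant, which is the working approximation of Xue et al. Their formal conditions are in a web appendix that was not available to us, but under C1–C3 the comparison does not depend on them. Their conclusion at $k=1,2$ already implies (4), and therefore extends to all $K=o(n)$. Section 4.1 gives a model with (4) and $b\neq0$, so this range is sharp.

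The projected statistic needs neither (4) nor a growth condition.

**Theorem 2.** *Assume C1–C3.*

*(a) There is a constant $C$, depending only on $p$, $C_0$ and $\mathcal B$, such that for every $K\ge1$ and all $n_1,\dots,n_K\ge2$,*
$$\sup_x\big|P(T^*_K\le x)-P(\chi^2_p\le x)\big|\le\frac{C(\log N_K)^{\max(2,\,p/2)}}{\sqrt{N_K}}.$$

*(b) For a homogeneous stream, as $N_K\to\infty$,*
$$T_K^*-T_K^{\rm pool}=O_P\Big(\sqrt{K/N_K}+\log^2N_K/\sqrt{N_K}\Big).$$

Part (a) covers one large block, a stream of pairs, and any mixture of sizes. Blocks of size one are excluded because their scores and information vanish.

The last theorem allows a decision at every update after an initial block $k_0$. Let $\chi^2_{p+2,1-\alpha}$ be the $1-\alpha$ quantile of $\chi^2_{p+2}$.

**Theorem 3.** *Fix $\alpha\in(0,1)$. As $N_{k_0}\to\infty$, uniformly over finite or infinite streams satisfying C1–C3,*
$$P\Big\{T_k^*>\chi^2_{p+2,1-\alpha}+\log\frac{\det S(\mathbf J_k)}{\det S(\mathbf J_{k_0})}\ \text{ for some }k\ge k_0\Big\}\le\alpha+o(1).$$

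All the matrices involved are positive definite with probability tending to one. The boundary is a multivariate form of the delayed-start boundary of Robbins (1970), whose asymptotic use was developed by Bibaut et al. (2022) and Waudby-Smith et al. (2024). Our contribution is its validity for the online PH statistic under arbitrary block sizes.

## 4 Size and Power

### 4.1 Size

Let $X\sim\mathrm{Bernoulli}(1/4)$, $\beta_0=\log3$ and $\lambda_0=1$. Give subjects with $X=0$ a censoring hazard of $2$, and end all follow-up at $\tau$. Both groups leave the risk set at rate $3$, so $\mathsf T$ is independent of $X$. Hence $e_X=1/2$, $v_X=1/4$ and $q=(1-e^{-3\tau})/2$, and (4) holds exactly.

Take the identity transformation $G(t)=t-E(\mathsf T\mid\mathsf T<\tau)$, and let $\sigma^2=\mathrm{Var}(\mathsf T\mid\mathsf T<\tau)$. Then $\mathcal J=\mathrm{diag}(q/4,q\sigma^2/4)$, so C1–C3 hold. We have
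$$\int(X-e_X)\,dM=(X-\tfrac12)(\delta-3^X\mathsf T),\qquad E(\delta\mid X,\mathsf T)=3^{X-1}1(\mathsf T<\tau).$$
It follows that
$$b=-q^{-1}E\{1(\mathsf T<\tau)G(\mathsf T)\mathsf T\}\,E\{(X-\tfrac12)9^X/3\}=-q^{-1}\cdot2q\sigma^2\cdot\tfrac14=-\sigma^2/2 .$$
The noncentrality in Corollary 1 is $\kappa\sigma^2/q$, which is close to $2\kappa/9$ for large $\tau$. A nominal 5% test based on $T_K$ then has limiting size about $0.08$, $0.32$ and $0.92$ at $\kappa=1$, $10$ and $50$.

If the censoring before $\tau$ is removed, the odds of $X=1$ under $E_t$ become $e^{-2t}$. Then $v_X$ is strictly decreasing, so $B<0$ and (4) fails. By Theorem 2, the test based on $T_K^*$ has limiting size $0.05$ in both models, whatever the block sizes.

### 4.2 Power

Consider local alternatives that change only the failure intensity, by setting $\theta=\vartheta/\sqrt{N_K}$ in (1). Put $\mathcal S=S(\mathcal J)=A-\Omega$.

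**Proposition 1.** *Take a homogeneous stream satisfying C1–C3 at $\theta=0$.*

*(a) If $K=o(N_K)$, then under these alternatives $T_K^*$ and $T_K^{\rm pool}$ both have a noncentral $\chi_p^2$ limit with noncentrality $\vartheta^\top\mathcal S\vartheta$.*

*(b) If $n_k=n$, $K\to\infty$ and $K=o(n)$, then $Q_K^\top(N_KA)^{-1}Q_K$ has a noncentral $\chi^2_p$ limit with noncentrality $\vartheta^\top\mathcal SA^{-1}\mathcal S\vartheta$. This is strictly smaller than $\vartheta^\top\mathcal S\vartheta$ when $B^\top\vartheta\ne0$.*

So even when $K=o(n)$, correcting the variance of $Q_K$ does not in general recover the power of the pooled test. The projected statistic does recover it.

## 5 Discussion

The cumulative statistic of Xue et al. in general needs blocks much larger than $\sqrt N$. The projected statistic is valid with blocks of two. It has the local power of the pooled test as soon as the average block size diverges, which can be arranged by merging arrivals in a slowly growing buffer. With bounded blocks, some information is lost because subjects in different blocks are never compared. Lemma 1(c) bounds this loss by a constant per block.

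The results assume fixed $p$, bounded covariates, continuous failure times and a bounded deterministic $G$. They cover a Kaplan–Meier transformation computed once from an independent pilot sample, provided C3 holds for it, but not one recomputed in every block. We have not studied power against changes in $\beta$ between blocks. The figures in Section 4.1 come from the limit laws, and no simulations are reported.

## Appendix A: Proofs

The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $C_0$ and $\mathcal B$, and in A.2 also on $\gamma$.

Call a random array $\xi$ $\mathrm{SG}(m)$ if $P(|\xi|>x\sqrt m)\le Ce^{-cx^2}$ for all $x>0$. For centered $\xi$ this is equivalent to $Ee^{\langle u,\xi\rangle}\le e^{Cm|u|^2}$ for all $u$. By Doob's inequality, the largest norm of a partial sum of independent centered $\mathrm{SG}(m_k)$ terms is then $\mathrm{SG}(\sum m_k)$. We call this the maximal inequality.

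We use four standard results.

- *Bounded differences.* Suppose a function of $n$ independent variables changes by at most $C$ when one variable is replaced. After centering it is $\mathrm{SG}(n)$.
- *Bernstein's inequality* (van de Geer, 1995). A real martingale $\mathcal M$ that starts at zero and has jumps bounded by $a$ satisfies $P(|\mathcal M_\tau|\ge x,\langle\mathcal M\rangle_\tau\le y)\le2\exp\{-x^2/(2y+2ax)\}$.
- *Ville's inequality.* A nonnegative supermartingale started at $a$ ever reaches $x$ with probability at most $a/x$.
- *Gaussian boundary bound* (Bhattacharya and Ranga Rao, 1976). In fixed dimension, the $\epsilon$-neighborhood of the boundary of any convex set has standard normal probability at most $C\epsilon$.

### A.1 A Single Block

Let $\psi_i=\int(Z_i-e)\,dM_i$. These vectors are independent, bounded and centered, with covariance $\mathcal J$. Let $\Psi_k^0$, with components $U_k^0$ and $W_k^0$, be their sum over block $k$. Put $\rho_k=\Psi_k^0-\Psi_k$ and $\Sigma_k=EJ_k$. The predictable variation at $\tau$ is denoted $\langle\cdot\rangle$.

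**Lemma 1.** *For a block of size $n\ge2$:*

*(a) $J_k(\beta)$ and its first two derivatives are bounded by $Cn$ on $\mathbb R^p$, and $I_k(\beta)\succeq cI_k$ on $\mathcal B$.*

*(b) $\Psi_k$, $J_k-\Sigma_k$ and $\langle\Psi_k\rangle-\Sigma_k$ are centered and $\mathrm{SG}(n)$. Also $\mathrm{Var}\,\Psi_k=\Sigma_k$, and the eigenvalues of $\Sigma_k$ lie in $[cn,Cn]$.*

*(c) $E\rho_k=0$, $Ee^{c|\rho_k|}\le2$, and $n\mathcal J-\Sigma_k=\mathrm{Var}\,\rho_k$, which is therefore bounded by $C$.*

*(d) $\partial_\beta I_k(\beta_0)-nD$ is $\mathrm{SG}(n)$.*

*Proof.* (a) The entries of $V$ and of its derivatives are cumulants of bounded variables. With normalized weights $p_i$, we have $V=\frac12\sum_{i,j}p_ip_j(Z_i-Z_j)^{\otimes2}$. Moving $\beta$ within $\mathcal B$ multiplies each $p_i$ by a factor in $[c,C]$, which gives the lower bound.

(b) If the $g_i$ are bounded and predictable, then $\sum_i\int g_i\,dM_i$ has bounded jumps, and both its norm and its predictable variation are at most $Cn$. By Bernstein's inequality it is $\mathrm{SG}(n)$. This applies to $\Psi_k=\sum_i\int(Z_i-\bar Z)\,dM_i$.

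Let $\bar w=\sum_iw_i$ and $\bar Y=\sum_iY_i$, so that $c\bar Y\le\bar w\le C\bar Y$. Let $f(t)$ be $V(\beta_0,t)$ or its derivative in $\beta$. Then
$$\sum_i\int f\,d\mathsf N_i=\sum_i\int f\,dM_i+\int f\bar w\,d\Lambda_0.\tag{5}$$
Each entry of $f$ is a fixed polynomial in weighted averages of bounded variables. Replacing one subject changes these averages by at most $C/(1+\bar Y)$, and hence changes $f\bar w$ by at most $C$. Both terms on the right of (5) are therefore $\mathrm{SG}(n)$ after centering. For $f=V$ the last term is $\langle\Psi_k\rangle$, so $\Sigma_k=E\langle\Psi_k\rangle=\mathrm{Var}\,\Psi_k$.

For the lower eigenvalue bound, use $V\bar w=(2\bar w)^{-1}\sum_{i,j}w_iw_j(Z_i-Z_j)^{\otimes2}$ and $\bar w\le Cn$. Each summand with $i\ne j$ has mean $2s^2v$. For a unit vector $z$, the Cauchy–Schwarz inequality gives
$$z^\top\Sigma_kz\ge c(n-1)\int s^2z^\top vz\,d\Lambda_0\ge c(n-1)\frac{(z^\top\mathcal Jz)^2}{\int z^\top vz\,d\Lambda_0}\ge cn .$$

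(c) The martingale $\rho_k=\sum_i\int(\bar Z-e)\,dM_i$ is orthogonal to $\Psi_k$, because $\sum_iw_i(Z_i-\bar Z)=0$. This gives the variance identity.

Fix $t$ and condition on the risk set at $t$. The vectors $w_i(Z_i-e)$ of its members are independent, bounded and centered. Since $\bar w|\bar Z-e|^2\le C|\sum_iw_i(Z_i-e)|^2/\bar Y$ when $\bar Y>0$, we obtain $E\exp(c\bar w|\bar Z-e|^2)\le2$. Jensen's inequality with respect to $d\Lambda_0/\Lambda_0(\tau)$ yields $E\exp(c\,\mathrm{tr}\langle\rho_k\rangle)\le2$. Bernstein's inequality with $y=x$ now gives $P(|\rho_k|>x)\le Ce^{-cx}$.

(d) Take $f=\partial_\beta V$, and let $f_0$ be the same polynomial in the $E_t$-moments. The conditioning used in (c) gives $E(\bar w|f-f_0|)\le CE\bar Y^{1/2}\le C\sqrt n$. So the mean of (5) is $n\int f_0\,d\mu+O(\sqrt n)$. The $X$-part of $\int f_0\,d\mu$ is $D$, and the fluctuation was bounded in (b). ∎

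### A.2 Proof of Theorem 1 and Corollary 1

Put $r=(\log n/n)^{1/2}$ and $\Gamma_k=\sum_\ell G_{\ell k}$, which has mean zero. By Lemma 1 and a union bound, the following holds for all $k\le K$ with probability tending to one. The quantities
$$\Psi_k,\quad J_k-n\mathcal J,\quad\partial_\beta I_k-nD,\quad d_k-nq,\quad\Gamma_k,\quad\sum_\ell G_{\ell k}IG_{\ell k}-nq\bar A$$
are $O(nr)$, and $U_{1:k}=O(nr\sqrt k)$. We work on this event. All $O(\cdot)$ terms are uniform in $k$.

On a fixed ball around $\beta_0$ we have $I_k(\beta)\succeq cn\,\mathrm{Id}$. By concavity $\hat\beta_k$ exists, and $\hat\varepsilon_k=\hat\beta_k-\beta_0$ satisfies $|\hat\varepsilon_k|\le r_1:=Cr$. Taylor's formula gives $\hat\varepsilon_k=(nI)^{-1}U_k+O(r^2)$.

*Step 1: the intermediate estimator.* Let $\varepsilon_k=\check\beta_k-\beta_0$, $\check I_k=I_k(\check\beta_k)$ and $m_k=\check I_{1:k}^{-1}\sum_{j\le k}\check I_j\varepsilon_j$, with $m_0=0$. The definitions give
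$$\varepsilon_k=m_{k-1}+P_k(\hat\varepsilon_k-m_{k-1}),\qquad m_k=m_{k-1}+P_k'P_k(\hat\varepsilon_k-m_{k-1}),$$
where $P_k=\{\check I_{1:k-1}+I_k(\hat\beta_k)\}^{-1}I_k(\hat\beta_k)$ and $P_k'=\check I_{1:k}^{-1}\check I_k$.

We claim that $|m_k|\le2r_1$ and $|\varepsilon_k|\le8r_1$ for large $n$. Within distance $8r_1$ of $\beta_0$, every $I_j(\beta)$ equals $n\{I+O(r)\}$. If the claim holds before step $k$, then $P_k=k^{-1}\{\mathrm{Id}+O(r)\}$, so $|\varepsilon_k|\le8r_1$. Consequently $P_k'=k^{-1}\{\mathrm{Id}+O(r)\}$ and
$$m_k=(1-k^{-2})m_{k-1}+k^{-2}\{\hat\varepsilon_k+O(r^2)\}.$$
This gives $|m_k|\le2r_1$ and completes the induction.

Since $\prod_{i=j+1}^k(1-i^{-2})=j(k+1)/\{(j+1)k\}$, the recursion has the solution
$$m_k=\frac{k+1}k\sum_{j\le k}\frac{\hat\varepsilon_j}{j(j+1)}+O(r^2).$$
Also $\varepsilon_k-m_k=O(r/k)$. Therefore
$$\varepsilon_k=n^{-1/2}\zeta_n+O(r/k+r^2),\qquad\zeta_n=n^{-1/2}I^{-1}\sum_{j\le K}\frac{U_j}{j(j+1)}.\tag{6}$$

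*Step 2: the CUEE estimator.* By Lemma 1(a) and Taylor's formula,
$$U_j(\check\beta_j)+\check I_j\varepsilon_j=U_j+\int_0^1\{\check I_j-I_j(\beta_0+x\varepsilon_j)\}\varepsilon_j\,dx=U_j+\tfrac n2D[\varepsilon_j,\varepsilon_j]+O(nr^3).$$
Sum over $j\le k$ and use (6), $\check I_{1:k}=nk\{I+O(r)\}$ and $h_k\le2\sqrt k$. For $\Delta_k=\tilde\beta_k-\beta_0$ this gives
$$n\Delta_k=k^{-1}I^{-1}U_{1:k}+\tfrac12I^{-1}D[\zeta_n,\zeta_n]+O(nr^2k^{-1/2}+nr^3).\tag{7}$$
In particular $\Delta_k=O(rk^{-1/2}+r^2)$.

*Step 3: expansion of the statistic.* We have $\bar G_k=\Gamma_k/(nq)+O(r^2)=O(r)$. Hence $H_K/(nK)=\bar A+O(r)$, and
$$W_k(\tilde\beta_k)-\bar G_kU_k(\tilde\beta_k)=W_k-\frac{\Gamma_kU_k}{nq}-nB\Delta_k+O(nr^2k^{-1/2}+nr^3).\tag{8}$$
The remainders in (7) and (8) sum to $O\{\sqrt K\log n+Kn^{-1/2}\log^{3/2}n\}$, which is $o(\sqrt{nK}+K)$.

The vectors $\Gamma_kU_k^0/(nq)$ are independent, with mean $b$ and bounded variance. By Lemma 1(c), $E|\Gamma_k(U_k-U_k^0)|/n\le Cn^{-1/2}$. Thus
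$$\sum_{k\le K}\frac{\Gamma_kU_k}{nq}=Kb+O_P(\sqrt K+K/\sqrt n).$$

Let $h_{jK}=\sum_{k=j}^K1/k$. Interchanging sums gives $\sum_kk^{-1}U_{1:k}=\sum_jh_{jK}U_j$, and
$$\sum_jh_{jK}=K,\qquad\sum_jh_{jK}^2=\sum_{k,l\le K}\frac1{\max(k,l)}=2K-h_K.\tag{9}$$
By (9) and Lemma 1(c), replacing $\Psi_j$ by $\Psi_j^0$ in the linear terms costs $O_P(\sqrt K)$. Altogether,
$$Q_K=\sum_{j\le K}\big(W_j^0-h_{jK}BI^{-1}U_j^0\big)-K\varphi(\zeta_n)+o_P(\sqrt{nK}+K).\tag{10}$$

*Step 4: the limits.* By (9), the sum in (10) divided by $\sqrt{nK}$ has covariance
$$A-2\Omega+(2-h_K/K)\Omega=A-h_K\Omega/K.$$
A similar cancellation under recursive estimation is known in forecast evaluation (West and McCracken, 1998).

Replacing $U_j$ by $U_j^0$ changes $\zeta_n$ by $O_P(n^{-1/2})$. Suppose $K\to\infty$. The covariance of the modified $\zeta_n$ tends to $\sum_{j\ge1}\{j(j+1)\}^{-2}I^{-1}=(\pi^2/3-3)I^{-1}$. Its cross-covariance with the normalized sum is
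$$K^{-1/2}\sum_{j\le K}\frac{1-h_{jK}}{j(j+1)}BI^{-1}=O(h_K/\sqrt K)\to0.$$
Both vectors are sums of independent centered subject contributions bounded by $C/\sqrt n$, so Lindeberg's theorem applies jointly. For fixed $K$, it applies to the normalized sum and $\zeta_n=O_P(1)$. Dividing (10) by $\sqrt{nK}$ proves (a) and (b), and dividing by $K$ proves (c).

For the corollary, note that a combination of $p$ independent $\chi_1^2$ variables has the mean and variance of $\chi_p^2$ only if all its weights equal one. So $T_1$ and $T_2$ both have this limit exactly when $A-\Omega=\bar A=A-\frac34\Omega$, which is (4). Under (4) we have $\varphi\equiv b$, and the three limits follow from the theorem. Uniformity in $k\le K$ holds because every sequence $k_n\le K$ has a subsequence that is constant or tends to infinity. ∎

### A.3 The Evaluation Points

From here on, $\varepsilon_k=\beta_k^\dagger-\beta_0$ and $\mathcal D_K=\sum_{k\le K}n_k|\varepsilon_k|^2$.

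**Lemma 2.** *For $x>0$, with probability at least $1-2e^{-x}$, we have $\mathcal D_K\le C(\log^2N_K+x)$ for all $K$.*

*Proof.* Optimality in (3) gives $a_k(\varepsilon_k-\varepsilon_{k-1})^\top\varepsilon_k\le U_k(\beta_k^\dagger)^\top\varepsilon_k$. By Lemma 1(a), the right side is at most $U_k^\top\varepsilon_k-c_0\varepsilon_k^\top I_k\varepsilon_k$ for a constant $c_0>0$. Define
$$f_k(z)=U_k^\top z-c_0z^\top(I_k-EI_k)z .$$
By Lemma 1(b), for a constant $\nu\in(0,1]$,
$$\tfrac12a_k\big(|\varepsilon_k|^2-|\varepsilon_{k-1}|^2+|\varepsilon_k-\varepsilon_{k-1}|^2\big)+\nu n_k|\varepsilon_k|^2\le f_k(\varepsilon_k).\tag{11}$$
On $\mathcal B-\beta_0$, the function $f_k$ has Lipschitz constant $\eta_k=C(|U_k|+|I_k-EI_k|)$. The $\eta_k$ are independent and $\mathrm{SG}(n_k)$.

If $n_k>a_k$, use $f_k(\varepsilon_k)\le\eta_k|\varepsilon_k|\le\eta_k^2/(2\nu n_k)+\nu n_k|\varepsilon_k|^2/2$. If $n_k\le a_k$, use
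$$f_k(\varepsilon_k)\le f_k(\varepsilon_{k-1})+\frac{\eta_k^2}{a_k}+\frac{a_k}4|\varepsilon_k-\varepsilon_{k-1}|^2,\qquad
\frac{a_k}4|\varepsilon_k-\varepsilon_{k-1}|^2+\frac{\nu n_k}2|\varepsilon_k|^2\ge\frac{\nu n_k}8|\varepsilon_{k-1}|^2 .$$
In both cases (11) yields
$$a_k(|\varepsilon_k|^2-|\varepsilon_{k-1}|^2)+\nu n_k|\varepsilon_k|^2\le C\omega_k\eta_k^2/n_k+2y_k,\tag{12}$$
where
$$\omega_k=\frac{n_k}{n_k+a_k},\qquad y_k=1(n_k\le a_k)\Big\{f_k(\varepsilon_{k-1})-\frac{\nu n_k}8|\varepsilon_{k-1}|^2\Big\}.$$

The derivative of $a(t)=(t+3)/\log(t+3)$ is positive and tends to zero. Hence $a_{k+1}-a_k\le\nu n_k/2+\int_{N_{k-1}}^{N_k}(a'-\nu/2)_+\,dt$, and these integrals sum to at most $C$. The $\varepsilon_k$ are bounded, so summation by parts gives
$$\sum_{k\le K}a_k(|\varepsilon_k|^2-|\varepsilon_{k-1}|^2)\ge-a_1|\varepsilon_0|^2-\sum_{k\le K}(a_{k+1}-a_k)|\varepsilon_k|^2\ge-C-\nu\mathcal D_K/2.$$
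Summing (12), we obtain
$$\nu\mathcal D_K/2\le C+C\sum_{k\le K}\omega_k\eta_k^2/n_k+2y_{1:K}.\tag{13}$$

For small $c$ we have $E\exp(c\eta_k^2/n_k)\le2$. Since $\omega_k\le1$, Jensen's inequality shows that $\exp\{\sum_{k\le K}\omega_k(c\eta_k^2/n_k-\log2)\}$ is a supermartingale.

Given the earlier blocks, $f_k(\varepsilon_{k-1})$ has moment generating function at most $\exp(Ct^2n_k|\varepsilon_{k-1}|^2)$ at $t$. So $\exp(cy_{1:K})$ is also a supermartingale for small $c$.

Apply Ville's inequality at level $e^x$ to both supermartingales and substitute in (13). The lemma follows because
$$\sum_{k\le K}\omega_k\le\log(N_K+3)\sum_{k\le K}n_k/N_k\le C\log^2N_K.\qquad∎$$

Define $\xi_K=F(\Sigma_{1:K})\Psi_{1:K}$. It has mean zero and identity covariance.

**Lemma 3.** *For $m\ge2$, with probability at least $1-C/m$, the following hold for all $K$ with $N_K\ge m$. The matrix $\mathbf J_K$ is positive definite, $|\xi_K|\le C\sqrt{\log N_K}$, and*
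$$|\mathbf J_K-\Sigma_{1:K}|\le C\sqrt{N_K}\log N_K,\qquad|F(\mathbf J_K)\mathbf s_K-\xi_K|\le C\log^2N_K/\sqrt{N_K}.$$

*Proof.* By enlarging $C$ we may assume that $m$ is large. By Lemma 1(b),
$$|\Psi_{1:K}|+|J_{1:K}-\Sigma_{1:K}|\le C(N_K\log N_K)^{1/2}$$
except with probability $CN_K^{-2}$. The $N_K$ are distinct integers, so these probabilities sum to at most $C/m$. Apply also Lemma 2 with $x=\log m$. Lemma 1(a), the Cauchy–Schwarz inequality and Taylor's formula give
$$|\mathbf J_K-J_{1:K}|\le C(N_K\mathcal D_K)^{1/2},\qquad|\mathbf s_K-\mathbf J_K\beta_0^\circ-\Psi_{1:K}|\le C\mathcal D_K .$$
So the eigenvalues of $\mathbf J_K/N_K$ and $\Sigma_{1:K}/N_K$ lie in a fixed compact subinterval of $(0,\infty)$. The map $F$ is bounded and Lipschitz on such matrices. By (2), $F(\mathbf J_K)$ annihilates $\mathbf J_K\beta_0^\circ$, and $|F(\mathbf J_K)-F(\Sigma_{1:K})|\le C\log N_K/N_K$. The claims follow. ∎

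### A.4 Normal Approximation for Arbitrary Block Sizes

**Lemma 4.** *Let $\Psi$ be the sum of $\Psi_k$ over any finite set of blocks containing $N$ subjects in total, and let $\Sigma=\mathrm{Var}\,\Psi$. Let $F$ be a nonrandom $d\times2p$ matrix with $F\Sigma F^\top=\mathrm{Id}$, and let $\Phi_d$ be the standard normal law on $\mathbb R^d$. For every convex Borel set $\mathcal C\subset\mathbb R^d$,*
$$|P(F\Psi\in\mathcal C)-\Phi_d(\mathcal C)|\le C(\log N)^{\max(1,\,d/2)}/\sqrt N .$$

*Proof.* We may assume that $N$ is large.

*Step 1: splitting the largest blocks.* Put $m^*=N/(C_1\log N)$, with $C_1$ chosen below. In each block with $n_k>m^*$, replace $\Psi_k$ by $\Psi_k^0$, and call the new total $\Psi'$. At most $C_1\log N$ blocks are affected. By Lemma 1(c) and independence,
$$P(|\Psi'-\Psi|>C\log N)\le1/N,\qquad|\mathrm{Var}\,\Psi'-\Sigma|\le C\log N.\tag{14}$$
Now $\Psi'$ is a sum of independent terms. Each is either a block score, to which we assign size $m=n_k$, or a single $\psi_i$, with size $m=1$. The sizes are at most $m^*$ and add up to $N$.

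*Step 2: characteristic function of one term.* Let a term of size $m$ have characteristic function $f$ and covariance $\Sigma'$. We show that, with constants not depending on $C_1$,
$$|f(z)|\le\exp\{-c\min(m|z|^2,1)\}\quad\text{for }|z|\le c_1,\tag{15}$$
$$|f(z)-e^{-z^\top\Sigma'z/2}|\le Cm|z|^3\quad\text{for }m|z|^2\le1.\tag{16}$$

Suppose first that $m|z|^2\le c_2$ for a small constant $c_2$. Taylor's formula and the $\mathrm{SG}(m)$ property give $|f(z)|\le1-cm|z|^2+C(m|z|^2)^{3/2}$, and (15) follows. Taking $c_1^2\le c_2$, this settles the case of a single $\psi_i$. For a block with $m|z|^2>c_2$, comparison with $\Psi_k^0$ gives
$$|f(z)|\le e^{-cm|z|^2}+|z|E|\rho_k|\le e^{-cc_2}+Cc_1 .$$
This is bounded away from one when $c_1$ is small, which proves (15).

For a single $\psi_i$, (16) is Taylor's formula. For a block, put $g_j=z^\top(Z_j-\bar Z)$. The stochastic exponential of $\sum_j\int(e^{\mathrm ig_j}-1)\,dM_j$ is a bounded martingale, so
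$$E\exp\Big\{\mathrm iz^\top\Psi_k-\sum_j\int(e^{\mathrm ig_j}-1-\mathrm ig_j)w_j\,d\Lambda_0\Big\}=1.$$
The sum of integrals equals $-z^\top\langle\Psi_k\rangle z/2+O(m|z|^3)$, and it is bounded when $m|z|^2\le1$. With $\Xi=z^\top(\langle\Psi_k\rangle-\Sigma_k)z/2$, we obtain
$$E\,e^{\mathrm iz^\top\Psi_k+\Xi}=e^{-z^\top\Sigma_kz/2}+O(m|z|^3).$$
Here $|\Xi|\le C$, $E\Xi=0$ and $E\Xi^2\le Cm|z|^4$. Therefore
$$\big|E\,e^{\mathrm iz^\top\Psi_k}(e^\Xi-1)\big|\le\big|E(e^{\mathrm iz^\top\Psi_k}-1)\Xi\big|+CE\Xi^2\le C\sqrt m|z|\cdot\sqrt m|z|^2+Cm|z|^4,$$
which proves (16).

*Step 3: characteristic function of the sum.* Let $f_N(u)$ be the characteristic function of $F\Psi'$, and put $z=F^\top u$. Since $z^\top\Sigma z=|u|^2$, we have $c|u|\le\sqrt N|z|\le C|u|$.

For $|z|^2\le1/m^*$, replace the factors of $f_N$ one at a time by their Gaussian counterparts. By (14)–(16),
$$|f_N(u)-e^{-|u|^2/2}|\le CN^{-1/2}(|u|^2+|u|^3)e^{-c|u|^2}.$$
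For $1/m^*<|z|^2\le c_1^2$, each term has $\min(m|z|^2,1)\ge m/m^*$. So (15) gives $|f_N(u)|\le e^{-cN/m^*}=N^{-cC_1}$. This range of $u$ has volume at most $CN^p$. Choose $C_1$ so large that the integral of $|f_N|$ over this range, and that of $e^{-|u|^2/2}$ over $|z|^2>1/m^*$, are both $O(1/N)$.

*Step 4: smoothing.* Add to $F\Psi'$ an independent $N(0,\sigma^2\mathrm{Id})$ vector, with $\sigma^2=C_2\log N/N$. For large $C_2$, the integral of $e^{-\sigma^2|u|^2/2}$ over the remaining range $|z|>c_1$ is $O(1/N)$. By Fourier inversion, the density of the smoothed vector differs from that of $N\{0,(1+\sigma^2)\mathrm{Id}\}$ by at most $C/\sqrt N$ everywhere.

Both laws are $\mathrm{SG}(1)$, so both have mass $O(1/N)$ outside a ball of radius $C\sqrt{\log N}$. The second is within $C\sigma^2$ of $\Phi_d$ in total variation. Hence the smoothed law is within $C(\log N)^{d/2}/\sqrt N$ of $\Phi_d$ in total variation.

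Finally, by (14) and the normal tail bound, the smoothed vector is within $C\log N/\sqrt N$ of $F\Psi$ except with probability $C/N$. The Gaussian boundary bound completes the proof. ∎

### A.5 Proofs of Theorems 2 and 3 and Proposition 1

*Proof of Theorem 2.* Write $N=N_K$.

(a) By Lemma 3 with $m=N$, the quantities $\sqrt{T_K^*}$ and $|\xi_K|$ differ by at most $C\log^2N/\sqrt N$, except with probability $C/N$. Apply Lemma 4 with $d=p$ to centered balls, and then the Gaussian boundary bound.

(b) Let $\xi^0=F(N\mathcal J)\Psi^0_{1:K}$, which is $O_P(1)$. By Lemma 1(c), $\Psi_{1:K}=\Psi_{1:K}^0+O_P(\sqrt K)$ and $\Sigma_{1:K}=N\mathcal J+O(K)$. Hence $\xi_K=\xi^0+O_P(\sqrt{K/N})$.

Now apply Lemma 1 to the pooled block. As at the start of A.2, concavity gives $\hat\beta-\beta_0=O_P(N^{-1/2})$. Thus $J(\hat\beta)=N\mathcal J+O_P(\sqrt N)$ and
$$\Psi(\hat\beta)+J(\hat\beta)(\hat\beta-\beta_0)^\circ=\Psi_{1:K}^0+O_P(1).$$
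By (2), $F\{J(\hat\beta)\}\Psi(\hat\beta)=\xi^0+O_P(N^{-1/2})$. Combining these expansions with Lemma 3 proves (b). ∎

*Proof of Theorem 3.* Put $m=N_{k_0}$, $S_k=S(\Sigma_{1:k})$ and
$$\Theta_k=|\xi_k|^2-\log(\det S_k/\det S_{k_0}).$$
By Lemma 3, with probability at least $1-C/m$, the quantity $T_k^*-\log\{\det S(\mathbf J_k)/\det S(\mathbf J_{k_0})\}$ differs from $\Theta_k$ by $o(1)$, uniformly in $k\ge k_0$. It suffices to show that for each fixed $y>0$,
$$P\big(\sup_{k\ge k_0}\Theta_k>y\big)\le P(\chi^2_{p+2}>y)+o(1).\tag{17}$$

*Late updates.* The eigenvalues of $S_k$ lie in $[cN_k,CN_k]$. If $2^jm<N_k\le2^{j+1}m$, then $\Theta_k>0$ forces $|\Psi_{1:k}|^2\ge c(j-C)2^jm$. By the maximal inequality, this happens for some such $k$ with probability at most $Ce^{-cj}$. Thus the indices with $N_k>2^{j_0}m$ contribute at most $Ce^{-cj_0}$ to (17).

*Reduction to a grid.* Fix $j_0$ and a small $\epsilon>0$, and consider the indices with $N_k\le2^{j_0}m$. Let $k_{i+1}$ be the first index with $N_{k_{i+1}}>N_{k_i}+\epsilon m$. At most $1+2^{j_0}/\epsilon$ of these grid points are in range. By the maximal inequality, the bounds
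$$|\Psi_{1:k}-\Psi_{1:k_i}|\le\epsilon^{1/4}\sqrt m\quad(k_i\le k<k_{i+1}),\qquad|\Psi_{1:k}|\le\epsilon^{-1/8}\sqrt m$$
hold throughout the range, except with probability at most
$$C2^{j_0}\epsilon^{-1}\exp(-c\epsilon^{-1/2})+C\exp(-c2^{-j_0}\epsilon^{-1/4}).$$
For $k_i\le k<k_{i+1}$ we also have $|\Sigma_{1:k}-\Sigma_{1:k_i}|\le C\epsilon m$. These bounds imply $|\Theta_k-\Theta_{k_i}|\le C\epsilon^{1/8}$. Put $y'=y-C\epsilon^{1/8}$, which is positive for small $\epsilon$.

The vector $\Psi_{1:k_0}$ and the increments between grid points are independent, and each involves at least $\epsilon m$ subjects. The event $\{\max_i\Theta_{k_i}\le y'\}$ is convex in these vectors. By Lemma 4 with $d=2p$, we may replace them one at a time by centered Gaussian vectors with the same covariances. The total error tends to zero as $m\to\infty$.

*The Gaussian bound.* After this replacement, let $R_i=L(\Sigma_{1:k_i})\Psi_{1:k_i}$. By (2), $\mathrm{Cov}(R_i,R_j)=S_{k_i}$ for $i\le j$. So $(R_i)$ has independent increments, as in group sequential analysis (Jennison and Turnbull, 1997). Given $R_0$, the sequence
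$$e^{\Theta_{k_i}/2}=\frac{(\det S_{k_0})^{1/2}}{(2\pi)^{p/2}}\int_{\mathbb R^p}\exp\big(u^\top R_i-\tfrac12u^\top S_{k_i}u\big)\,du$$
is therefore a nonnegative martingale. Its initial value is $e^{\Theta_{k_0}/2}$, with $\Theta_{k_0}\sim\chi_p^2$. By Ville's inequality,
$$P(\max_i\Theta_{k_i}>y')\le E\min\{1,e^{(\chi_p^2-y')/2}\}=P(\chi_p^2>y')+\frac{e^{-y'/2}(y'/2)^{p/2}}{\Gamma(p/2+1)}=P(\chi^2_{p+2}>y').$$
Let $m\to\infty$, then $\epsilon\to0$, then $j_0\to\infty$. Every bound used is uniform over streams, so (17) follows. ∎

*Proof of Proposition 1.* Write $N=N_K$ and $g_i=N^{-1/2}\vartheta^\top GX_i$. The log likelihood ratio of the alternative to the null is
$$\sum_i\Big\{\int g_i\,d\mathsf N_i-\int(e^{g_i}-1)w_i\,d\Lambda_0\Big\}=\sum_i\int g_i\,dM_i-\frac12\mathrm{Var}\Big(\sum_i\int g_i\,dM_i\Big)+o_P(1).$$
The leading sum is jointly asymptotically normal with $N^{-1/2}\Psi^0_{1:K}$, and their covariance is $\mathcal J(0^\top,\vartheta^\top)^\top$. The alternatives are thus contiguous, so the $o_P(1)$ remainders obtained under the null remain negligible.

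By Le Cam's third lemma and (2), $\xi^0\to N(\mathcal S^{1/2}\vartheta,\mathrm{Id})$ under the alternatives. With the proof of Theorem 2(b), this gives (a).

The same lemma applied to (10), together with (9), gives $N^{-1/2}Q_K\to N\{(A-\Omega)\vartheta,A\}$. Finally, $\mathcal S-\mathcal SA^{-1}\mathcal S=\Omega-\Omega A^{-1}\Omega$. Since $0\preceq\Omega\prec A$, this matrix is positive semidefinite and has the same null space as $\Omega$, which is that of $B^\top$. This gives (b). ∎
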